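# A SHORT CONVERGENCE PROOF FOR MAXIMUM SMOOTHED LIKELIHOOD ESTIMATION IN INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence theorem of Eggermont and LaRiccia for the maximum smoothed likelihood estimator of a pdf $f^*$ on the unit cube, based on a sample from $\mathcal Kf^*$. We use their smoother, with bandwidth $h$. The normalized kernel of $\mathcal K$ need only be bounded above and away from zero. If $f^*$ is identifiable and has bounded roughness, the estimator converges a.s. in $L^1$ whenever $h\to0$ and $(\log\log n)/(nh^4)$ stays bounded. Under their smoothness, boundary and source conditions on $f^*$, a suitable $h$ gives the rate $(\log\log n/n)^{1/6}$. Both results follow from one tangent line bound, which makes the sampling error linear. Our bandwidth condition covers the one used in the original proof. The weaker condition in the original statement is covered in dimensions $d\ge2$, and an example shows that it is insufficient for $d=1$.

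## 1. Introduction.

Let $X_1,X_2,\dots$ be independent observations in a bounded set $\Sigma\subset\mathbb R^d$, with common pdf

$$g(x)=\mathcal Kf^*(x)=\int_\Omega k(x,y)f^*(y)\,dy. \tag{1.1}$$

The kernel $k$ is known, and the pdf $f^*$ on $\Omega=[0,1]^d$ is to be estimated. Maximum likelihood is ill posed here, and Silverman, Jones, Wilson and Nychka (1990) stabilized the EM algorithm by inserting a smoothing operator $S$ of bandwidth $h$. Eggermont and LaRiccia (1995), cited below as EL, used the nonlinear smoother $\mathcal Nf=\exp(S\log f)$ and defined $f^n$ as the solution of

$$\text{minimize}\quad L_n(f)=-\frac1n\sum_{i=1}^n\log\mathcal{KN}f(X_i)+\int_\Omega f,\qquad f\ge0. \tag{1.2}$$

Since $\mathcal N(cf)=c\,\mathcal Nf$, the minimizer is a pdf. For its existence and computation see EL and Eggermont (1999), and for its use in deconvolution see Eggermont and LaRiccia (1997). The main result of EL, their Theorem 2.5, gives a.s. convergence of $f^n$ to $f^*$ in $L^1$, and a rate, under assumptions recalled in Section 2.

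The only earlier proof known to us is the original one. It passes through the solution of an infinite sample version of (1.2). One half bounds a nonlinear empirical process by integration by parts and the law of the iterated logarithm for distribution functions, after approximating $k$ by smooth kernels if necessary. The other half treats the regularization error, using the spectral decomposition of the smoother, a Sobolev embedding and a lower semicontinuity argument.

We compare $f^n$ with $f^*$ directly. Let $\lambda$ be a bounded function and $t$ a small number. Replacing the logarithm in $L_n(f^n)\le L_n(f^*)$ by its tangent at $g/(1+t\lambda)$ gives

$$\int(1+t\mathcal K^*\lambda)(\mathcal Nf^*-\mathcal Nf^n)\le\int Z_{n,t}\,(\mathcal Nf^n-\mathcal Nf^*)+C\big(t^2+\|\mathcal Nf^*-f^*\|_1^2\big). \tag{1.3}$$

Here $Z_{n,t}(y)$ is a centered average of bounded i.i.d. variables which does not involve $f^n$. Smoothing implicitly penalizes entropy, and this penalty absorbs the random term. Hence no supremum over a class of functions is needed, and no smoothness of $k$. The choice $t=\pm h$ gives consistency, and $t=h^2$ gives the rate.

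The ingredients have precedents. Tangent bounds underlie the duality theory of mixture likelihoods [Lindsay (1983)], and Pfanzagl (1988) used concavity to prove consistency for mixtures. Rates from a source condition and convexity go back to Eggermont (1993) and Burger and Osher (2004). For Kullback–Leibler data terms with deterministic errors see Benning and Burger (2011) and Mirciu and Resmerita (2024), whose dual problem contains weights like $1+t\lambda$. Werner and Hohage (2012) treat random data by a concentration inequality uniform over Sobolev balls. Trading entropy against an exponential moment is standard [cf. Bolley and Villani (2005)]. From EL we take the roughness functional (2.3), the use of the lower bound on the smoothing kernel, the projection step in Lemma 6.1 and the Taylor expansion in Lemma 6.3. None of their estimates is assumed.

## 2. Assumptions and statement of results.

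Unmarked integrals are over $\Omega$, and $\|\cdot\|_1$ is the norm of $L^1(\Omega)$. The letter $C$ denotes nonrandom constants independent of $n$, $h$ and $t$. We assume that $k$ is measurable and

$$0<\inf k\le\sup k<\infty,\qquad\int_\Sigma k(x,y)\,dx=1\quad\text{for all }y\in\Omega. \tag{2.1}$$

Thus $g$ is bounded away from zero, and the adjoint $\mathcal K^*\lambda(y)=\int_\Sigma k(x,y)\lambda(x)\,dx$ satisfies $\mathcal K^*1=1$.

Functions on $\Omega$ are extended to $\mathbb R^d$ so as to be even and 2-periodic in each coordinate. For $0<h\le\frac12$ and $Q=[-h,h]^d$, put

$$Su(y)=\frac{1-h^2}{|Q|}\int_Qu(y+v)\,dv+h^2\int u. \tag{2.2}$$

This is the smoother (2.6)–(2.7) of EL. Its kernel $s_h(y,z)$ on $\Omega\times\Omega$ is symmetric, $s_h\ge h^2$, and $S1=1$. The roughness of a nonnegative $f\in L^1(\Omega)$ is

$$\Lambda(f)=\Lambda_h(f)=h^{-2}\int(f-\mathcal Nf)=h^{-2}\int(Sf-\mathcal Nf). \tag{2.3}$$

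With $LL(n)=(\log\log n/n)^{1/2}$, our condition on the bandwidths $h=h_n$ is

$$h\to0,\qquad\theta_n=h^{-2}LL(n)\ \text{ is bounded}. \tag{2.4}$$

For consistency we assume

$$f^*\text{ is the only pdf with }\mathcal Kf=g,\qquad\limsup_{h\to0}\Lambda_h(f^*)<\infty. \tag{2.5}$$

These are the minimal assumptions of EL on $f^*$, with an upper limit in place of their limit.

**THEOREM 2.1.** *If (2.1), (2.4) and (2.5) hold, then $\|f^n-f^*\|_1\to0$ a.s.*

For rates, EL impose their conditions (2.17) and (2.18), which are

$$f^*,\ \log f^*\in C^3(\Omega),\qquad\text{the normal derivative of $f^*$ vanishes on }\partial\Omega, \tag{2.6}$$

$$\xi=\mathcal K^*\lambda_0\quad\text{for some bounded function }\lambda_0. \tag{2.7}$$

Here $\xi$ is the derivative at $f^*$ of the limiting roughness $\frac16\int|\nabla f|^2/f+\int(f-1)\log f$. An additive constant does not affect (2.7), since $\mathcal K^*1=1$, so we take

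$$\xi=\frac{|\nabla f^*|^2}{6(f^*)^2}-\frac{\Delta f^*}{3f^*}+\log f^*+1-\frac1{f^*}-\int\log f^*. \tag{2.8}$$

**THEOREM 2.2.** *If (2.1), (2.4), (2.6) and (2.7) hold, then a.s., for all large $n$,*

$$\|f^n-f^*\|_1\le C\big(h+h^{-2}LL(n)\big).$$

To recover the formulation of EL, let

$$\omega(\mathcal K,\delta)=\sup\{|k(x,y)-k(x',y)|:|x-x'|\le\delta,\ y\in\Omega\},\qquad\omega(n)=\omega\big(\mathcal K,LL(n)^{1/d}\big).$$

For this comparison we take $\Sigma$, over which EL differentiate and integrate by parts, to be a domain, that is, a connected open set or its closure.

**COROLLARY 2.3** (Theorem 2.5 of EL). *Let $\Sigma$ be a bounded domain. Let $k$ be continuous, bounded away from zero and normalized as in (2.1), with $\omega(\mathcal K,\delta)\to0$ as $\delta\to0$.*

(a) *If (2.5) holds, $h\to0$ and $\sqrt{\omega(n)}/h\to0$, then $\|f^n-f^*\|_1\to0$ a.s. For $d\ge2$ the last condition may be weakened to $\omega(n)/h\to0$.*

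(b) *If (2.6) and (2.7) hold and $h\asymp(\log\log n/n)^{1/6}$, then a.s., for all large $n$,*

$$\|f^n-f^*\|_1\le C(\log\log n/n)^{1/6}.$$

PROOF. Cover $\Sigma$ by finitely many subsets of positive measure on which every $k(\cdot,y)$ oscillates by at most 1. The normalization then bounds $k$, so (2.1) holds. Part (b) is Theorem 2.2 with $h\asymp LL(n)^{1/3}$.

In (a), identifiability forces some $k(\cdot,y)$ to be nonconstant, so it takes different values at the ends of a segment in $\Sigma$. Subdividing the segment gives $\omega(\mathcal K,\delta)\ge c\delta$ for $\delta\le1$, with $c>0$. Hence $LL(n)\le C\omega(n)^d$. Either bandwidth condition now implies (2.4), and Theorem 2.1 applies. □

REMARK 2.4. Part (b) does not need the assumption $k\in C^{\max(2,d)}$ of EL. Their part (a) is stated with $\omega(n)/h\to0$, but is deduced from their Theorem 2.1, which requires $\sqrt{\omega(n)}/h\to0$. The missing root is presumably a misprint. It cannot be dropped when $d=1$, as Section 7 shows.

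Sections 3–5 prove the two theorems, using three facts about $S$ which are proved independently in Section 6. Section 7 is not part of the proof.

## 3. The tangent inequality.

Fix a bounded measurable $\lambda$ on $\Sigma$. For $|t|\le1$ put $w=(1+t\lambda)/g$ and

$$Z_{n,t}(y)=\frac1n\sum_{i=1}^nw(X_i)k(X_i,y)-1-t\mathcal K^*\lambda(y). \tag{3.1}$$

By (2.1) the summands are bounded in absolute value by a constant $M$, and $\mathbf EZ_{n,t}(y)=0$.

**LEMMA 3.1.** *Let $b=\|\mathcal Nf^*-f^*\|_1$. If $|t|+b$ is small enough, depending only on $k$ and $\lambda$, then (1.3) holds.*

PROOF. Put $u=w\,\mathcal{KN}f^n$ and $v=w\,\mathcal{KN}f^*$. By (2.1), $|v-1|\le C(|t|+b)$ on $\Sigma$, so we may assume $w>0$ and $v\ge\frac12$. Then $\log u\le u-1$ and $\log v\ge v-1-(v-1)^2$. Therefore

$$0\le L_n(f^*)-L_n(f^n)=\frac1n\sum_{i=1}^n\log\frac{u(X_i)}{v(X_i)}\le\frac1n\sum_{i=1}^n(u-v)(X_i)+C(t^2+b^2).$$

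By (3.1) the last average equals $\int(1+t\mathcal K^*\lambda+Z_{n,t})(\mathcal Nf^n-\mathcal Nf^*)$. □

## 4. An almost sure bound for the random term.

Write $D(p|q)=p\log(p/q)-p+q\ge0$, with $D(0|q)=q$. The inequality $D(p|e^z)\ge0$ may be rearranged as

$$z(p-1)\le D(p|1)+e^z-1-z,\qquad p\ge0,\ z\in\mathbb R. \tag{4.1}$$

**LEMMA 4.1.** *Assume (2.1) and (2.4), and fix $\lambda$ and $\varepsilon>0$. Then a.s., for all large $n$, all $|t|\le1$ and all nonnegative $p\in L^1(\Omega)$,*

$$h^{-2}\int|Z_{n,t}|\,|p-1|\le\varepsilon\int D(p|1)+C\theta_n^2.$$

PROOF. First fix $t$. Hoeffding's (1963) inequality says that $\mathbf P(|Z_{n,t}(y)|>s)\le2e^{-ns^2/2M^2}$, whence $\mathbf E\exp(nZ_{n,t}(y)^2/4M^2)\le3$. Since $nZ_{n,t}(y)$ is a martingale,

$$Y_n=\int\exp\Big(\frac{n^2Z_{n,t}^2}{4M^22^m}\Big),\qquad n\le2^m,$$

is a nonnegative submartingale whose last term has mean at most 3. Doob's maximal inequality gives $\mathbf P(\max_nY_n>m^2)\le3/m^2$. Apply the Borel–Cantelli lemma and take $2^{m-1}<n\le2^m$. Then a.s., for large $n$,

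$$\int\exp(nZ_{n,t}^2/8M^2)\le m^2\le(\log n)^3.$$

Jensen's inequality for the concave power $1/\log\log n$ turns this into

$$\int e^{\zeta^2}\le e^3,\qquad\zeta=\frac{Z_{n,t}}{\sqrt8\,M\,LL(n)}. \tag{4.2}$$

The integral is convex in $t$, so the cases $t=\pm1$ give (4.2) for all $|t|\le1$.

Now use (4.1) with $z=\operatorname{sign}(p-1)|Z_{n,t}|/(\varepsilon h^2)$. Since $|z|\le C\theta_n|\zeta|$ and $\theta_n$ is bounded,

$$e^z-1-z\le z^2e^{|z|}\le C\theta_n^2e^{\zeta^2}.$$

Integrate and apply (4.2). □

## 5. Convergence of the estimator.

PROOF OF THEOREM 2.1. By (2.5) and Lemma 6.2, $\Lambda(f^*)\le C$ and $\|\mathcal Nf^*-f^*\|_1\le Ch$ for small $h$. Fix $\lambda$ and take $t=\pm h$. Lemma 6.1 with $\varphi=1$ gives $\int D(\mathcal Nf|1)\le\Lambda(f)$ for every pdf $f$. So Lemma 4.1, applied to $p=\mathcal Nf^n$ and to $p=\mathcal Nf^*$, shows that a.s., for large $n$,

$$h^{-2}\int Z_{n,t}(\mathcal Nf^n-\mathcal Nf^*)\le\tfrac12\Lambda(f^n)+C.$$

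Also $\int(\mathcal Nf^*-\mathcal Nf^n)=h^2\{\Lambda(f^n)-\Lambda(f^*)\}$. Dividing (1.3) by $h^2$ and using both signs of $t$, we obtain

$$\tfrac12\Lambda(f^n)+\frac1h\Big|\int_\Sigma\lambda\,\mathcal K(\mathcal Nf^n-\mathcal Nf^*)\Big|\le C. \tag{5.1}$$

Fix a sample sequence for which (5.1) eventually holds for each indicator $\lambda$ of a box with rational vertices. Almost every sequence has this property.

Since $\Lambda(f^n)$ is bounded and $h\to0$, Lemma 6.2 gives $\|\mathcal Nf^n-f^n\|_1\to0$. It also shows that the $L^2$ distance between $\sqrt{f^n}$ and its translate by $\tau$ tends to zero with $\tau$, uniformly in $n$. (Any finitely many $n$ are covered by continuity of translation in $L^2$.) By the Kolmogorov–Riesz theorem, a bounded sequence in periodic $L^2$ with this property is relatively compact [see Hanche-Olsen and Holden (2010)]. Hence $\{f^n\}$ is relatively compact in $L^1(\Omega)$.

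Any limit point $f_0$ is a pdf, and by (5.1) the integral of $\mathcal Kf_0-g$ over every rational box vanishes. Thus $\mathcal Kf_0=g$, and $f_0=f^*$. □

PROOF OF THEOREM 2.2. Take $\lambda=\lambda_0$ and $t=h^2$, and put

$$r=f^n/f^*,\qquad F=(1+h^2\xi)\,\mathcal Nf^*,\qquad e_n=\|f^n-f^*\|_1.$$

By Lemma 6.3, $\mathcal Nf^*=f^*+O(h^2)$ and $SF=f^*+O(h^3)$ uniformly. In particular, $F\ge\gamma=\frac12\min f^*>0$ for small $h$. Lemma 6.1 with $\varphi=f^*$ gives

$$\int D(\mathcal Nr|1)\le C\Lambda(r),\qquad e_n^2\le C\Lambda(r). \tag{5.2}$$

Since $\mathcal Nf^n=\mathcal Nf^*\cdot\mathcal Nr$, the left-hand side of (1.3) is

$$\int F(1-\mathcal Nr)=\int F(Sr-\mathcal Nr)-\int(SF-f^*)(r-1)\ge\gamma h^2\Lambda(r)-Ch^3e_n.$$

The equality uses the symmetry of $S$, $S1=1$ and $\int f^*(r-1)=0$. The inequality uses $Sr\ge\mathcal Nr$ and $\|r-1\|_1\le Ce_n$.

By (5.2) and Lemma 4.1 with a small $\varepsilon$, the right-hand side of (1.3) is a.s., for large $n$, at most

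$$C\int|Z_{n,t}|\,|\mathcal Nr-1|+Ch^4\le\tfrac12\gamma h^2\Lambda(r)+Ch^2\theta_n^2+Ch^4.$$

Comparing the two sides and using (5.2) again, we get

$$e_n^2\le C\Lambda(r)\le C(he_n+\theta_n^2+h^2).$$

Hence $e_n\le C(h+\theta_n)$. □

## 6. On the smoothers $S$ and $\mathcal N$.

The first lemma shows that roughness controls both entropy and $L^1$ distance.

**LEMMA 6.1.** *For nonnegative $r\in L^1(\Omega)$,*

$$Sr(y)-\mathcal Nr(y)=\int s_h(y,z)D\big(\mathcal Nr(y)\,|\,r(z)\big)\,dz\ge\int s_h(y,z)\Big(\sqrt{\mathcal Nr(y)}-\sqrt{r(z)}\Big)^2dz. \tag{6.1}$$

*If $\varphi$ and $r\varphi$ are pdf's and $\varphi\le B$, then*

$$\int D(\mathcal Nr|1)\le B\Lambda(r),\qquad\|r\varphi-\varphi\|_1^2\le4B\Lambda(r).$$

PROOF. Put $a=\mathcal Nr(y)$. If $a>0$, the middle term of (6.1) is $a\{\log a-S\log r(y)\}-a+Sr(y)$, and the expression in braces vanishes. If $a=0$ the identity is immediate. The inequality is $D(a|q)\ge(\sqrt a-\sqrt q)^2$, which follows from $\log x\le x-1$ at $x=\sqrt{q/a}$.

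Since $s_h(y,z)\ge h^2\varphi(z)/B$, integration gives

$$B\Lambda(r)\ge\int\Big\{\int D\big(\mathcal Nr(y)\,|\,r(z)\big)\varphi(z)\,dz\Big\}dy.$$

By Jensen's inequality the inner integral is at least $D(a|1)$. With $\rho=\int\varphi\sqrt r$, it is also at least

$$\int(\sqrt a-\sqrt r)^2\varphi=a-2\rho\sqrt a+1\ge1-\rho^2.$$

Finally, the Cauchy–Schwarz inequality gives $\|r\varphi-\varphi\|_1^2\le(2-2\rho)(2+2\rho)=4(1-\rho^2)$. □

For periodic $u$ write $u_\tau=u(\cdot+\tau)$ and $\|u\|^2=2^{-d}\int_{[-1,1]^d}u^2$. This norm is translation invariant, and equals the $L^2(\Omega)$ norm on functions extended from $\Omega$.

**LEMMA 6.2.** *Let $f$ be a pdf, $\psi=\sqrt f$ and $\chi=\sqrt{\mathcal Nf}$. With $C$ depending only on $d$,*

$$\tfrac12\|\mathcal Nf-f\|_1\le\|\chi-\psi\|\le Ch\sqrt{\Lambda(f)},\qquad\|\psi_\tau-\psi\|\le C(|\tau|+h)\sqrt{\Lambda(f)}.$$

PROOF. The first inequality is Cauchy–Schwarz. Put $R(v)=\|\chi-\psi_v\|$. By (2.2) and (6.1), the mean of $R^2$ over $Q$ is at most $h^2\Lambda(f)/(1-h^2)$, so the mean of $R$ is at most $2h\sqrt{\Lambda(f)}$. For $\tau\in Q$, average

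$$\|\psi_\tau-\psi\|=\|\psi_{v+\tau}-\psi_v\|\le R(v+\tau)+R(v)$$

over $v\in Q\cap(Q-\tau)$, a set of volume at least $2^{-d}|Q|$. This gives $\|\psi_\tau-\psi\|\le2^{d+2}h\sqrt{\Lambda(f)}$. A general $\tau$ is a sum of at most $1+|\tau|/h$ elements of $Q$, which proves the last inequality. For the remaining one, average $\|\chi-\psi\|\le R(v)+\|\psi_v-\psi\|$ over $Q$. □

**LEMMA 6.3.** *Under (2.6), with $F=(1+h^2\xi)\mathcal Nf^*$, we have uniformly on $\Omega$*

$$\mathcal Nf^*=f^*+O(h^2),\qquad SF=f^*+O(h^3).$$

PROOF. By the boundary condition, the extensions of $u=f^*$ and $u=\log f^*$ have Lipschitz second derivatives. For both, Taylor's formula in (2.2) gives

$$Su=u+h^2\mathcal Au+O(h^3),\qquad\mathcal Au=\tfrac16\Delta u-u+\int u.$$

Thus $\mathcal Nf^*=f^*(1+h^2\mathcal A\log f^*)+O(h^3)$. Formula (2.8) says that $\xi=-\mathcal A\log f^*-\mathcal Af^*/f^*$, so

$$F=f^*-h^2\mathcal Af^*+O(h^3).$$

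As $\mathcal Af^*$ is Lipschitz, $S\mathcal Af^*=\mathcal Af^*+O(h)$. The terms of order $h^2$ in $SF$ therefore cancel. □

This completes the proofs of all the results in Section 2.

## 7. On the bandwidth condition in one dimension.

The following example justifies Remark 2.4.

**PROPOSITION 7.1.** *Let $\Sigma=\Omega=[0,1]$, $f^*=1$ and $h=n^{-1/2}\log n$. There is a continuous kernel satisfying (2.1), with $\mathcal K$ injective on $L^1(\Omega)$ and $\omega(n)/h\to0$, for which $\|f^n-f^*\|_1$ does not tend to zero in probability.*

PROOF. We take

$$k(x,y)=1+\sum_ju_j(x)v_j(y).$$

The $u_j$ are single periods of sine waves on disjoint intervals, with slopes at most 1. The $v_j$ are continuous, have integral zero, vanish near 0 and satisfy $|v_j|\le1$. Then $k$ is continuous, $\frac12\le k\le\frac32$, $g=1$ and $\omega(n)\le LL(n)=o(h)$.

*Construction.* Stage $m$ adds finitely many terms, with $u_j$ supported in $[2^{-m},2^{1-m}]$, and selects a sample size $n=n_m$. All later $u_j$ will have amplitude at most $1/n_m$.

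The first new $v_j$ is a nonzero multiple of the derivative of the $m$th member of a fixed $C^1$-dense sequence in $C_c^1(0,1)$. This ensures injectivity: $\mathcal Kf=0$ implies $\int f=0$ and $\int v_jf=0$ for all $j$, so $f$ is constant and hence zero. Call all terms chosen so far *old*, and fix $0<\delta<1/(4m)$ such that the old $v_j$ vanish on $[0,4\delta]$.

Next add a *block* of $J=\lceil\log^3n\rceil$ terms. Its $v_j$ are single periods of the unit sine wave on the $J$ equal cells of $[\delta,2\delta]$. Its $u_j$ lie on the $J$ equal cells of a fixed unused interval, with

$$\int u_j^2=\sigma^2=h^2J^3/\delta^2.$$

Their amplitudes and slopes tend to zero as $n\to\infty$. We show that, for large $n$ and whatever the later terms,

$$\mathbf P\big(\|f^n-1\|_1\ge c_1-\delta\big)\ge\tfrac12 \tag{7.1}$$

with an absolute constant $c_1>0$. Choosing such an $n_m>n_{m-1}$ at every stage proves the proposition.

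*The likelihood.* For a pdf $f$ with $\int\mathcal Nf>0$, put $a_j=\int v_j\mathcal Nf/\int\mathcal Nf$. Then

$$\ell(f)=\sum_i\log\mathcal{KN}f(X_i)=n\log\big(1-h^2\Lambda(f)\big)+\sum_j\sum_i\log\big(1+a_ju_j(X_i)\big).$$

We use $x-x^2\le\log(1+x)\le x-x^2/4$ for $|x|\le\frac12$. The later terms contribute at most 2 in absolute value. Each old term contributes at most $(\sum_iu_j(X_i))^2/\sum_iu_j(X_i)^2$, which is bounded in probability.

From now on $j$ runs over the block. Put $\eta_j=\sum_iu_j(X_i)/(\sigma\sqrt n)$ and $z_j=\sigma\sqrt n\,a_j$. Since $\int u_j^4=O(J\sigma^4)$ and the supports are disjoint,

$$\mathbf E\eta_j^2=1,\qquad\mathbf E\eta_j^4=3+o(1),\qquad\operatorname{Cov}(\eta_j^2,\eta_l^2)=-1/n\quad(j\ne l).$$

By Chebyshev's and Markov's inequalities, for large $n$ the following hold together with probability at least $\frac12$:

- the old terms contribute at most $\sqrt J$, for every $f$;
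- $\frac12n\sigma^2\le\sum_iu_j(X_i)^2\le2n\sigma^2$ for every $j$;
- $\sum\eta_j^2\ge J/2$ and $\sum\eta_j^4\le16J$.

We work on this event. Hölder's inequality gives $\sum|\eta_j|\ge J/12$, and the contribution of term $j$ lies between $\eta_jz_j-2z_j^2$ and $\eta_jz_j-z_j^2/8$.

*Lower bound.* Fix a positive Lipschitz pdf $\varphi_0$ which equals $1/(4\delta)$ on $[\delta,2\delta]$ and is constant on $[3\delta,1]$. For a constant $\alpha>0$ put

$$\varphi=\varphi_0\Big(1+\beta\sum\operatorname{sign}(\eta_j)v_j\Big),\qquad\beta=\frac{8\alpha J}{\sigma\sqrt n},$$

where $\operatorname{sign}0=1$. Then $\beta\to0$ and $J\beta\to\infty$, so $\log\varphi$ has Lipschitz constant $L\sim2\pi J\beta/\delta$. From $e^x\ge1+x$ and the symmetry of $s_h$,

$$h^2\Lambda(\varphi)\le\int\varphi(\log\varphi-S\log\varphi)=\tfrac12\iint s_h(y,z)\big(\varphi(y)-\varphi(z)\big)\log\frac{\varphi(y)}{\varphi(z)}\,dy\,dz\le h^2L^2.$$

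The last step uses $|p-q|\le\frac12(p+q)|\log(p/q)|$ and $\int s_h(y,z)(y-z)^2dz\le2h^2$. Note that $nh^2L^2\sim(16\pi\alpha)^2J$.

Moreover, $\mathcal N\varphi=\varphi(1+O(hL))$ with $hL=o(\beta)$, so $z_j=\alpha\operatorname{sign}(\eta_j)+o(1)$ uniformly in $j$. The old terms vanish, since $\mathcal N\varphi$ is constant on $[4\delta,1]$. Hence, for small absolute constants $\alpha,c_0>0$,

$$\ell(f^n)\ge\ell(\varphi)\ge J\big(\alpha/12-2\alpha^2-(16\pi\alpha)^2-o(1)\big)\ge c_0J. \tag{7.2}$$

*Upper bound.* Now take $f=f^n$, and put $\chi=\sqrt{\mathcal Nf^n}$, $\mu=\int_\delta^{2\delta}\chi^2$ and $V=nh^2\Lambda(f^n)$. Since $\ell(f^n)>0$ and $k\le\frac32$, we have $\int\chi^2\ge\frac23$. Pair the two halves of each cell by the shift $\tau=\delta/(2J)\ge h$. The Cauchy–Schwarz inequality and Lemma 6.2 give, with absolute constants,

$$\sum|z_j|\le C\sigma\sqrt{n\mu}\,\|\chi_\tau-\chi\|\le C\sigma\tau\sqrt{n\mu\Lambda(f^n)}\le C\sqrt{J\mu V}.$$

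For any $A>0$ we have $\eta z-z^2/8\le A|z|+2\eta^4/A^2$, as one sees by separating $|\eta|\le A$ from $|\eta|>A$. Thus

$$\ell(f^n)\le-V+CA\sqrt{J\mu V}+32J/A^2+\sqrt J+2\le J\big(C^2A^2\mu+32/A^2+o(1)\big).$$

With $A^2=64/c_0$, comparison with (7.2) gives $\mu\ge c_1$ for an absolute $c_1>0$. Finally,

$$\mu\le\int_\delta^{2\delta}Sf^n\le\delta+\|f^n-1\|_1,$$

which proves (7.1). □
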